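# Principal Component Features under Differential Privacy: Optimal Rates in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private Principal Component Analysis (PCA) as a method of dimensionality reduction, whose output is a map from records to $k$ features. Releasing a principal subspace of $n$ records in the unit ball of $\mathbb R^d$ costs an error of about $k\sqrt d/(n\epsilon)$. We show that, for features, the minimax reconstruction error is, up to logarithmic factors,
$$\min\Big\{1,\ \frac{k\sqrt d}{n\epsilon},\ \frac{k}{(n\epsilon)^{2/3}}\Big\}.$$
This needs no eigengap, sparsity, incoherence or distributional assumption. More generally, $d$ is replaced by a critical dimension $d_*$ determined by the spectrum. One polynomial-time algorithm (DP-NPCA) adapts to $d_*$. Under concentrated privacy it is optimal among linear maps, up to an absolute constant, for every eigenvalue envelope with $d_*\gtrsim k+\log n$. Given an eigengap $\Delta$, a second algorithm (DP-GPCA) recovers the principal component scores at the nearly optimal rate $k/(n\epsilon\Delta)^2$. We also determine the rate under pure privacy and give guarantees for kernel PCA and unseen data.

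## 1 INTRODUCTION

PCA is often the first step of a longer computation. Given a data matrix $X\in\mathbb R^{n\times d}$, one finds the top $k$ eigenvectors $V_k$ of $A=\frac1nX^\top X$ and replaces each record $x$ by its scores $V_k^\top x$. Classification, regression or clustering is then carried out on the scores.

The matrix $V_k$ has two roles. It encodes a record into $k$ features, and it decodes those features back into $\mathbb R^d$. The later computation needs only the encoder. This paper shows that the two roles have very different privacy costs.

### 1.1 DIFFERENTIALLY PRIVATE PCA

Private PCA algorithms normally release an orthonormal matrix that serves in both roles. Analyze Gauss [Dwork et al., 2014] adds noise to $A$ and loses variance $\tilde O(k\sqrt d/(n\epsilon))$, and the same paper proves a nearly matching lower bound. In high dimension, a useful subspace therefore cannot be released without assumptions on the data.

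Shang et al. [2021] proposed to perturb stochastic gradients instead. They sought less noise than input perturbation, no eigengap condition, and few passes over the data. They evaluated their algorithms partly by training a classifier on the resulting features. In one experiment $d=20{,}958$ and $k\sqrt d/(n\epsilon)\approx6$, so the worst-case guarantee is vacuous.

Their analysis measures the distance to the true subspace, and for that distance the aims cannot be met. For odd $n$, take $(n+1)/2$ copies of $e_1$ and $(n-1)/2$ copies of $e_2$. Changing one record turns the top eigenvector by a right angle, so every private algorithm has constant error on one of the two inputs. Their experiment, however, suggests another question: *how accurately can principal component features be computed privately?* We show that for features all three aims can be met, and we find the optimal error.

**Table 1:** Utility bounds, omitting logarithmic factors. The first six rows bound the excess reconstruction error. The last two bound the squared error of the scores. Section 5 proves matching lower bounds for the new results.

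| Algorithm | Assumption | Utility bound | Privacy |
|---|---|---|---|
| Analyze Gauss | none | $k\sqrt d/(n\epsilon)$ | $(\epsilon,\delta)$ |
| Random projection, then Analyze Gauss | none | $k^{3/4}/\sqrt{n\epsilon}$ | $(\epsilon,\delta)$ |
| DP-NPCA (new) | none | $k\min\{\sqrt d/(n\epsilon),(n\epsilon)^{-2/3}\}$ | $(\epsilon,\delta)$ |
| DP-NPCA (new) | $\sigma_j\lesssim j^{-b}$, $b>1$ | $k(n\epsilon)^{-2b/(2b+1)}$ | $(\epsilon,\delta)$ |
| Exponential mechanism on subspaces | none | $kd/(n\epsilon)$ | $(\epsilon,0)$ |
| Theorem 5 (new) | none | $k\min\{d/(n\epsilon),(n\epsilon)^{-1/2}\}$ | $(\epsilon,0)$ |
| Analyze Gauss | gap $\Delta\gtrsim\sqrt d/(n\epsilon)$ | $kd/(n\epsilon\Delta)^2$ | $(\epsilon,\delta)$ |
| DP-GPCA (new) | gap $\Delta\gtrsim\sqrt k/(n\epsilon)$ | $k/(n\epsilon\Delta)^2$ | $(\epsilon,\delta)$ |

### 1.2 MAIN CONTRIBUTIONS

- We give an algorithm with error about $k\sqrt{d_*}/(n\epsilon)$ on every dataset, for all $k$ at once, where $d_*\le\min\{d,(n\epsilon)^{2/3}\}$. It computes one gradient at a random point and perturbs the *matrix absolute value* of that gradient. This small matrix has low sensitivity and suffices to build the encoder.
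- We prove a matching lower bound for linear maps under any eigenvalue envelope with $d_*\gtrsim k$. For unrestricted data and for polynomial decay, the lower bound also covers nonlinear maps and $(\epsilon,\delta)$-privacy.
- We obtain nearly optimal rates under an eigengap and under pure privacy. We also extend the main algorithm to kernels and to test data.

Section 2 reviews earlier work and Section 3 gives definitions. Section 4 presents the algorithms, Section 5 the lower bounds, and Section 6 concludes. All proofs are in the Supplementary Materials below.

## 2 RELATED WORK

### 2.1 DIFFERENTIALLY PRIVATE PCA

The main approaches are input perturbation [Dwork et al., 2014], the exponential mechanism [Chaudhuri et al., 2012] and noisy power iteration [Hardt and Price, 2014]. Better guarantees are known for incoherent matrices [d'Orsi and Novikov, 2025, Le et al., 2026] and for Gaussian-like samples [Liu et al., 2022, Gu et al., 2026, Düngler and Sanyal, 2026]. Singhal and Steinke [2021] and Tsfadia [2024] remove the dimension from the sample size when the data lie very close to a subspace. All these methods release a subspace, so the lower bound of Dwork et al. [2014] applies to them on general data.

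### 2.2 SKETCHING AND PRIVATE LEARNING

Private *prediction* is known to admit dimension-free bounds [Jain and Thakurta, 2014]. Arora et al. [2022] obtain an $(n\epsilon)^{-2/3}$ term for smooth generalized linear models by random projection, and Chaudhuri et al. [2011] use random features for private kernel machines.

Judging an encoder by its best reconstruction is standard outside privacy [Magdon-Ismail and Boutsidis, 2016]. We use Nyström approximation and its analysis through the statistical dimension [Alaoui and Mahoney, 2015, Avron et al., 2017]. DP-GPCA combines perturbation of the spectral projector [d'Orsi and Novikov, 2025] with Gaussian reference points [Singhal and Steinke, 2021]. Our lower bounds use group privacy [Bun and Steinke, 2016] and the fingerprinting method [Bun et al., 2014, Dwork et al., 2015].

## 3 PRELIMINARIES AND DEFINITIONS

### 3.1 NOTATIONS

The rows $x_i$ of $X$ satisfy $\|x_i\|\le1$. We write $\bar X=X/\sqrt n$ and $A=\bar X^\top\bar X$, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ and top eigenvectors $V_k\in\mathbb R^{d\times k}$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We put $|F|=(F^\top F)^{1/2}$ and $\mathrm{sym}(\Gamma)=(\Gamma+\Gamma^\top)/2$.

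Throughout, $0<\epsilon\le1$, $0<\beta,\delta\le1/2$ and $L=\log(8n/\beta)$. The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants.

### 3.2 PROBLEM SETUP

The error of a linear encoder $W\in\mathbb R^{d\times k}$ is its reconstruction error in excess of exact PCA:
$$\mathrm{err}(W)=\min_{V^\top V=I_k}\|\bar X-\bar XWV^\top\|_F^2-\sum_{j>k}\sigma_j .$$
By Pythagoras' theorem,
$$\mathrm{err}(W)=\min_{V^\top V=I_k}\Big[\Big(\sum_{j\le k}\sigma_j-\mathrm{tr}(V^\top AV)\Big)+\|\bar XW-\bar XV\|_F^2\Big].$$
Both terms are nonnegative. A small error thus means that the features agree, in mean square, with the orthogonal projection of the data onto a nearly optimal subspace. That subspace is never released. For orthonormal $W$, the error is at most the usual loss of variance.

Our lower bounds use a more lenient measure, defined for any map $\phi:\mathbb R^d\to\mathbb R^k$:
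$$\mathrm{err}_0(\phi)=\min_{V\in\mathbb R^{d\times k}}\frac1n\sum_i\|x_i-V\phi(x_i)\|^2-\sum_{j>k}\sigma_j .$$
We identify $W$ with $x\mapsto W^\top x$, so $\mathrm{err}_0(W)\le\mathrm{err}(W)$. When $\sigma_k>\sigma_{k+1}$, we also compare with the true scores:
$$\mathrm{dist}(\phi)=\min_{R\in O(k)}\frac1n\sum_i\|\phi(x_i)-R^\top V_k^\top x_i\|^2 .$$

### 3.3 THE CRITICAL DIMENSION

**Definition 1 (Envelope)** *An envelope is a sequence $\mu_1\ge\dots\ge\mu_d\ge0$ with sum at most $1$ and at most $n$ nonzero terms. The class $\mathcal X(\mu)$ consists of the datasets with $\sigma_j\le\mu_j$ for all $j$.*

**Definition 2 (Critical Dimension)** *Let $D_\mu(t)=\sum_j\min\{1,\mu_j/t\}$. The critical level $\gamma_*>0$ and the critical dimension $d_*$ are defined by*
$$d_*=D_\mu(\gamma_*)=(n\epsilon\gamma_*)^2 .$$
*Their analogues for pure privacy are defined by $d_\circ=D_\mu(\gamma_\circ)=n\epsilon\gamma_\circ$. All four are zero if $\mu=0$.*

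The solutions are unique because $D_\mu$ is continuous and nonincreasing, and they are monotone in $\mu$. Since $D_\mu(t)\le\min\{d,1/t\}$,
$$d_*\le\min\{d,(n\epsilon)^{2/3}\},\qquad d_\circ\le\min\{d,(n\epsilon)^{1/2}\}.\tag{1}$$
The spectrum $\sigma$ of a dataset is itself an envelope.

### 3.4 DIFFERENTIAL PRIVACY

Two datasets are neighbors if they differ in one row.

**Definition 3 (Privacy [Dwork et al., 2006, Bun and Steinke, 2016])** *A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(X')\in\mathcal O]+\delta$ for all neighbors and all events $\mathcal O$. It is $\epsilon$-DP if this holds with $\delta=0$. It is $\epsilon$-CDP if, for all neighbors and all $\alpha>1$, the Rényi divergence of order $\alpha$ between the outputs is at most $\alpha\epsilon^2/2$.*

We use the following facts from Bun and Steinke [2016].

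- Gaussian noise of standard deviation $s/\epsilon$ makes a statistic of $\ell_2$-sensitivity $s$ satisfy $\epsilon$-CDP.
- Squared CDP parameters add under adaptive composition.
- Changing $r$ rows changes the output by at most $r^2\epsilon^2/2$ in KL divergence under $\epsilon$-CDP, and by at most $r\epsilon$ under $\epsilon$-DP.
- An $\epsilon/\sqrt{8\log(1/\delta)}$-CDP mechanism is $(\epsilon,\delta)$-DP.

## 4 DIFFERENTIALLY PRIVATE ALGORITHMS FOR PRINCIPAL COMPONENT FEATURES

### 4.1 GAP-FREE FEATURE COMPUTATION VIA GAUSSIAN MECHANISM

Let $G$ be a Gaussian $d\times m$ matrix. The gradient of $\frac12\mathrm{tr}(G^\top AG)$ is $F=AG$. Together with $B=G^\top AG$, it determines the Nyström approximation $FB^{\dagger}F^\top$ of $A$. Adding noise to $F$ would cost a factor $\sqrt d$. In the polar decomposition $F=O|F|$, however, the factor $O$ is needed only for decoding. Algorithm 1 therefore perturbs just the $m\times m$ matrices $|F|$ and $B$.

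**Algorithm 1** DP-NPCA$(X,\epsilon,\beta)$

1. Draw $\hat q=\max\{\sqrt{d_*(\sigma)},1\}+\mathcal N(0,3)$. Set $m=\lceil C(\hat q^2+L)\rceil$ and $t=30\sqrt m/(n\epsilon)$.
2. Draw $G\in\mathbb R^{d\times m}$ with independent $\mathcal N(0,1/m)$ entries. Let $y(x)$ be $G^\top x$ clipped to norm at most $2$, and put $y_i=y(x_i)$.
3. Compute $F=\frac1n\sum_ix_iy_i^\top$ and $B=\frac1n\sum_iy_iy_i^\top$.
4. With independent standard Gaussian $m\times m$ matrices $\Gamma_1,\Gamma_2$, set
$$\hat N=|F|+\tfrac{10}{n\epsilon}\mathrm{sym}(\Gamma_1),\qquad \hat B=B+\tfrac{10}{n\epsilon}\mathrm{sym}(\Gamma_2)+2tI .$$
5. Let $(\kappa_j,u_j)$ be the eigenpairs of $\hat N\hat B^{-1}\hat N$ in decreasing order. Put $a_j=\hat B^{-1}\hat Nu_j$ if $j\le m$ and $\kappa_j\ge12t$, and $a_j=0$ otherwise.

**Output:** $W_k=GJ_k$ for each $k\le d$, where $J_k=[a_1,\dots,a_k]$.

**Theorem 1 (Privacy Guarantee for DP-NPCA)** *Algorithm 1 is $\epsilon$-CDP, even if $G$, $\hat N$ and $\hat B$ are released.*

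**Theorem 2 (Utility Guarantee for DP-NPCA)** *For every dataset, with probability at least $1-\beta$, simultaneously for all $k\le d$,*
$$\mathrm{err}(W_k)\le\sum_{j\le k}\min\Big\{\sigma_j,\ \frac{C\sqrt{d_*(\sigma)+L}}{n\epsilon}\Big\}.$$

**Remark 1** Only Step 1 uses the spectrum. If $\hat q^2$ is replaced by the public bound in (1), Theorem 2 holds with that bound in place of $d_*(\sigma)$. The algorithm then makes one pass, never forms $A$, and takes time $O(m\,\mathrm{nnz}(X)+(n+d+m)m^2)$.

### 4.2 FAST RATES UNDER AN EIGENGAP

Shang et al. [2021] aimed at a squared error of order $d/(n\epsilon)^2$. Given an eigengap, the scores can be recovered at this rate with the factor $d$ removed.

**Algorithm 2** DP-GPCA$(X,k,\Delta,\epsilon,\delta,\beta)$

1. Set $m=\lceil C(k+\log\frac1{\beta\delta})\rceil$ and $s=C\sqrt{\log(2/\delta)}/(n\epsilon\Delta)$. Draw $\hat\sigma=\sigma_k+\mathcal N(0,s^2\Delta^2)$.
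2. Let $f$ be $0$ below $\hat\sigma-3\Delta/4$, equal to $1$ above $\hat\sigma-\Delta/4$, and linear in between. Put $F=f(A)G$, with $G$ drawn as in Algorithm 1.
3. Set $\hat F=F+s\Gamma_1$ and $\hat N=|F|+s\,\mathrm{sym}(\Gamma_2)$, with independent standard Gaussian matrices $\Gamma_1,\Gamma_2$.

**Output:** $W=\hat FQ\Lambda^{-1}$, where $(\Lambda,Q)$ are the top $k$ eigenpairs of $\hat N$.

**Theorem 3 (Privacy Guarantee for DP-GPCA)** *Algorithm 2 is $(\epsilon,\delta)$-DP on all datasets.*

**Theorem 4 (Utility Guarantee for DP-GPCA)** *If $\sigma_k-\sigma_{k+1}\ge\Delta$ and $s\sqrt m\le1/30$, then with probability at least $1-\beta$,*
$$\mathrm{dist}(W)\le\frac{C\big(k+\log\frac1{\beta\delta}\big)\log(2/\delta)}{(n\epsilon\Delta)^2}.$$

### 4.3 PURE PRIVACY, UNSEEN DATA AND KERNELS

**Theorem 5 (Pure Privacy)** *For every $p\ge0$ and $k\le d$ there is an $\epsilon$-DP algorithm such that, if $d_\circ(\sigma)\le p$, its output satisfies $\mathrm{err}(W)\le Ck(p+L)L/(n\epsilon)$ with probability at least $1-\beta$.*

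We make no efficiency claim for this algorithm.

**Corollary 1 (Unseen Data)** *Let the records be i.i.d. in the unit ball, with second moment matrix $\Sigma$. Run the version in Remark 1 and put $\phi(x)=J_k^\top y(x)$. With probability at least $1-2\beta$,*
$$\min_{V^\top V=I_k}\mathbb E_x\|x-V\phi(x)\|^2-\sum_{j>k}\lambda_j(\Sigma)\le C\Big(\sqrt{\frac{kL}n}+\frac k{(n\epsilon)^{2/3}}+\frac{k\sqrt L}{n\epsilon}\Big).$$

For fixed $k$ and $\epsilon$, the privacy terms are of lower order than the sampling term, uniformly in $d$.

**Corollary 2 (Kernel PCA)** *Let $\mathcal K(z,z')=\mathbb E_\omega[f_\omega(z)f_\omega(z')]$, with $|f_\omega|\le2$ and $\mathcal K(z,z)\le1$, and suppose $n\epsilon\ge L$. An $\epsilon$-CDP algorithm outputs $k$ linear combinations of $O((n\epsilon L)^{2/3})$ random features. With probability at least $1-\beta$, their excess reconstruction error in the kernel's Hilbert space is at most $CkL^{1/3}/(n\epsilon)^{2/3}$. The algorithm runs in polynomial time, given samples of $\omega$ and evaluations of $f_\omega$ and $\mathcal K$.*

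This includes the Gaussian and Laplace kernels.

### 4.4 COMPARISON WITH RELATED WORK

Some dimension-free bound follows by combining known tools. A random projection to $m$ dimensions preserves rank-$k$ projection costs up to relative error $O(\sqrt{k/m})$ [Cohen et al., 2015]. Applying Analyze Gauss afterwards gives $\mathrm{err}_0=\tilde O(\sqrt{k/m}+k\sqrt m/(n\epsilon))$. To reach error $\alpha$, this bound needs $n\epsilon\approx k^{3/2}/\alpha^2$.

DP-NPCA also uses the unprojected records, through $|F|$. In the worst case its sketching error is $O(k/m)$, so it needs only $n\epsilon\approx(k/\alpha)^{3/2}$, and less when the spectrum decays. The next section shows that this is optimal.

## 5 LOWER BOUNDS

In each theorem, the conclusion holds with probability at least $3/4$ on some dataset in the stated class.

**Theorem 6 (Linear Maps, Any Envelope)** *If $d_*(\mu)\ge Ck$, then every $\epsilon$-CDP algorithm that outputs a linear map has, on $\mathcal X(\mu)$,*
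$$\mathrm{err}_0\ge c\sum_{j\le k}\min\{\mu_j,\gamma_*(\mu)\}.$$
*The same holds for $\epsilon$-DP algorithms with $(d_\circ,\gamma_\circ)$ in place of $(d_*,\gamma_*)$.*

**Theorem 7 (Arbitrary Maps)** *Let $Ck\le p\le d$ and $\mu_p\ge C/n$. Every algorithm that is $\epsilon$-CDP, or $(\epsilon,\delta)$-DP with $\delta\le1/n$, has, on $\mathcal X(\mu)$,*
$$\mathrm{err}_0\ge ck\min\{\mu_p,\ \sqrt p/(n\epsilon)\}.$$
*For $\epsilon$-DP algorithms, $\sqrt p$ can be replaced by $p$.*

**Theorem 8 (Eigengap)** *Let $(n\epsilon)^{-2/3}\le\Delta\le c/k$, $d\ge1/\Delta$ and $\delta\le1/n$. Every $(\epsilon,\delta)$-DP algorithm has $\mathrm{dist}\ge ck/(n\epsilon\Delta)^2$ on the datasets with $\sigma_k-\sigma_{k+1}\ge\Delta$.*

Combining the upper and lower bounds gives the main result. Here the minimax error is the least error that can be guaranteed with probability $3/4$.

**Corollary 3 (Minimax Rates)**

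*(a) If $d_*(\mu)\ge C(k+\log n)$, the minimax error of $\epsilon$-CDP linear maps on $\mathcal X(\mu)$, in either $\mathrm{err}$ or $\mathrm{err}_0$, is within absolute constants of*
$$\sum_{j\le k}\min\Big\{\mu_j,\ \frac{\sqrt{d_*(\mu)}}{n\epsilon}\Big\}.$$

*(b) Let $k\le c\min\{n,d\}$ and $\delta\le1/n$. Over all datasets and all feature maps, the minimax value of $\mathrm{err}_0$ is, up to factors polylogarithmic in $n$ and $1/\delta$,*
$$\min\Big\{1,\frac{k\sqrt d}{n\epsilon},\frac k{(n\epsilon)^{2/3}}\Big\}\ \text{ under }(\epsilon,\delta)\text{-DP},\qquad \min\Big\{1,\frac{kd}{n\epsilon},\frac k{\sqrt{n\epsilon}}\Big\}\ \text{ under }\epsilon\text{-DP}.$$

**Remark 2** Suppose $\mu_j\asymp j^{-b}$ for $j\le n\le d$, with $b>1$ fixed and $n\epsilon\ge1$. Then $d_*\asymp(n\epsilon)^{2/(2b+1)}$. For $k$ below a small multiple of $d_*$, Theorem 2 and Theorem 7 with $p\asymp d_*$ give the rate $k(n\epsilon)^{-2b/(2b+1)}$ over all feature maps, up to logarithmic factors.

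## 6 CONCLUSIONS

The dimension dependence of private PCA comes from releasing the subspace. When only features are required, the ambient dimension is replaced by a critical dimension of at most $(n\epsilon)^{2/3}$, and one perturbed gradient attains the optimal rate.

Two questions remain. Theorem 6 concerns linear maps under concentrated or pure privacy, and nonlinear maps may do better for envelopes with very long, low tails. We also do not know whether Theorem 5 can be achieved in polynomial time. We have not optimized constants or run experiments.

# SUPPLEMENTARY MATERIALS

## A STANDARD TOOLS

**(T1)** For matrices of the same size, $\||F|-|F'|\|_F\le\sqrt2\|F-F'\|_F$ [Araki and Yamagami, 1981]. For symmetric $A,A'$ and an $\ell$-Lipschitz function $f$, expansion in the two eigenbases gives $\|f(A)-f(A')\|_F\le\ell\|A-A'\|_F$.

**(T2)** Let $\hat\Sigma$ be the empirical second moment of $m$ independent $\mathcal N(0,\Sigma)$ vectors, where $\|\Sigma\|\le1$. If $u\ge1$ and $m\ge C(\mathrm{tr}\,\Sigma+u)$, then $\|\hat\Sigma-\Sigma\|\le1/2$ with probability at least $1-e^{-u}$ [Koltchinskii and Lounici, 2017].

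**(T3)** Let $k\le p$. With probability at least $1-2e^{-u^2/2}$, the singular values of a standard Gaussian $k\times p$ matrix lie in $\sqrt p\pm(\sqrt k+u)$. For i.i.d. centered entries in $[-1,1]$ of variance $v\ge1/3$, they lie in $\sqrt{vp}\pm C(\sqrt k+u)$ with the same probability [Vershynin, 2018].

**(T4)** Let $P$ be fixed and let $\Gamma$ be standard Gaussian with $m$ columns. Then $\|P\Gamma\|_F\le2\sqrt m\|P\|_F$ with probability at least $1-e^{-m/2}$, and $\mathbb E\|P\Gamma\|\le\|P\|_F+\sqrt m\|P\|$. The second bound holds for random sign matrices with an extra factor $\sqrt{\pi/2}$ [Vershynin, 2018].

**(T5)** Consider $m$ i.i.d. positive semidefinite $n\times n$ matrices with mean $I$ and norm at most $R$. Their average dominates $I/2$ with probability at least $1-ne^{-m/(8R)}$ [Tropp, 2012].

## B PROOFS OF THE UPPER BOUNDS

### B.1 PROOF OF THEOREM 1

We first show that $q=\max\{\sqrt{d_*(\sigma)},1\}$ has sensitivity $\epsilon$. Let a neighbor replace $x$ by $x'$. Then $A'\preceq A+x'x'^\top/n$. Adding this rank-one matrix raises the eigenvalues of $A$ by at most $1/n$ in total, so
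$$D_{\sigma'}(\tau)\le D_\sigma(\tau)+1/(n\tau)\qquad\text{for all }\tau>0 .$$
Take $\tau=(q+\epsilon)/(n\epsilon)\ge\gamma_*(\sigma)$. Then $D_{\sigma'}(\tau)\le q^2+\epsilon\le(n\epsilon\tau)^2$. Hence $\gamma_*(\sigma')\le\tau$, which gives $q'\le q+\epsilon$. The reverse inequality follows by symmetry. Step 1 is therefore $\epsilon/\sqrt3$-CDP.

Given $m$, the matrix $G$ is independent of the data, so we may fix it. Clipping gives $\|F-F'\|_F\le4/n$ and $\|B-B'\|_F\le4\sqrt2/n$. By (T1), $|F|$ also has sensitivity $4\sqrt2/n$. Since $10\ge4\sqrt6$, each release in Step 4 is $\epsilon/\sqrt3$-CDP. Symmetrization and Step 5 are post-processing, and composition completes the proof. ∎

### B.2 A DETERMINISTIC STABILITY LEMMA

For any $\bar Y\in\mathbb R^{n\times m}$, put $F=\bar X^\top\bar Y$, $N=|F|$ and $B=\bar Y^\top\bar Y$. For $J\in\mathbb R^{m\times k}$ define
$$\mathcal E(J)=\min_{V^\top V=I_k}\|\bar X-\bar YJV^\top\|_F^2-\sum_{j>k}\sigma_j=\sum_{j\le k}\sigma_j-2\|FJ\|_*+\mathrm{tr}(J^\top BJ).\tag{2}$$
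If $\bar Y=\bar XG$, then $\mathcal E(J)=\mathrm{err}(GJ)$.

**Lemma 1** *Let $t>0$ and suppose that*
$$\bar X\bar X^\top\preceq2(\bar Y\bar Y^\top+tI).\tag{3}$$
*Let $\hat N,\hat B$ be symmetric, with $\|\hat N-N\|\le t$ and $B+tI\preceq\hat B\preceq B+3tI$. Then, for every $k\le d$, Step 5 of Algorithm 1 gives $\|J_k\|\le6$ and $\mathcal E(J_k)\le\sum_{j\le k}\min\{\sigma_j,27t\}$.*

*Proof.* **The coefficients are bounded.** Multiplying (3) by $\bar Y^\top$ and $\bar Y$ gives
$$N^2\preceq2B(B+tI)\preceq2(B+tI)^2 .$$
Thus $\|(B+tI)^{-1}N\|\le\sqrt2$. Since $\|\hat B^{-1}\|\le1/t$, the matrix
$$\hat B^{-1}(B+tI)=I-\hat B^{-1}(\hat B-B-tI)$$
has norm at most $3$. Consequently
$$\|\hat B^{-1}N\|\le3\sqrt2,\qquad\|\hat B^{-1}\hat N\|\le3\sqrt2+1\le6.\tag{4}$$
In particular, $\|J_k\|\le6$.

**The eigenvalues are nearly preserved.** By (3), $\|\bar X^\top(\bar Y\bar Y^\top+3tI)^{-1}\bar X\|\le2$. Therefore
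$$F(B+3tI)^{-1}F^\top=A-3t\,\bar X^\top(\bar Y\bar Y^\top+3tI)^{-1}\bar X\succeq A-6tI .$$
The left side has rank at most $m$, so $\sigma_j\le6t$ for $j>m$. It also has the same nonzero eigenvalues as $N(B+3tI)^{-1}N$.

Write $\hat N=N+E$. Expand $\hat N\hat B^{-1}\hat N$, drop the positive semidefinite term $E\hat B^{-1}E$, and use (4) on the cross terms. This gives
$$\hat N\hat B^{-1}\hat N\succeq N\hat B^{-1}N-6\sqrt2\,tI\succeq N(B+3tI)^{-1}N-9tI .$$
Hence $\kappa_j\ge\sigma_j-15t$ for $j\le\min\{m,d\}$.

**A good decoder exists.** Take the polar decomposition $F=ON$, where $\|O\|\le1$ and $O^\top F=N$. Put $v_j=Ou_j$ for $j\le m$, and $v_j=0$ otherwise. The matrix $[v_1,\dots,v_k]$ has norm at most $1$, so $\|FJ_k\|_*\ge\sum_jv_j^\top Fa_j$. By (2),
$$\mathcal E(J_k)\le\sum_{j\le k}\big(\sigma_j-2v_j^\top Fa_j+a_j^\top Ba_j\big).$$
If $j>m$ or $\kappa_j<12t$, the $j$-th term equals $\sigma_j$, and $\sigma_j\le27t$. Otherwise,
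$$v_j^\top Fa_j=u_j^\top Na_j\ge\kappa_j-6t,\qquad a_j^\top Ba_j\le a_j^\top\hat Ba_j=\kappa_j .$$
The $j$-th term is then at most $\sigma_j-\kappa_j+12t\le\min\{\sigma_j,27t\}$. ∎

### B.3 PROOF OF THEOREM 2

**Lemma 2** *If $m\ge C(D_\sigma(t)+L)$, then with probability at least $1-\beta/2$ no record is clipped and $\bar Y=\bar XG$ satisfies (3).*

*Proof.* By (T4), some record is clipped with probability at most $ne^{-m/2}\le\beta/4$.

Let $K=\bar X\bar X^\top$. The columns of $\sqrt m(K+tI)^{-1/2}\bar Y$ are independent Gaussians with covariance $K(K+tI)^{-1}$. This matrix has norm at most $1$ and trace at most $D_\sigma(t)$. By (T2), with probability at least $1-\beta/4$,
$$\bar Y\bar Y^\top\succeq K-\tfrac12(K+tI).$$
This implies (3). ∎

With probability at least $1-\beta/4$ we have $|\hat q-q|\le\sqrt{6L}$, and then
$$(d_*+L)/13\le\hat q^2+L\le15(d_*+L).$$
Condition on such a value of $\hat q$. If the constant in Step 1 is large, then $t\ge\gamma_*$, so $D_\sigma(t)\le d_*$ and Lemma 2 applies. By (T3), both noise matrices in Step 4 have norm at most $t$, except with probability $4e^{-m/2}\le\beta/4$. Lemma 1 now gives the theorem, because $t\le C\sqrt{d_*+L}/(n\epsilon)$. ∎

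### B.4 PROOFS OF THEOREMS 3 AND 4

*Privacy.* The eigenvalue $\sigma_k$ has sensitivity $1/n$, so $\hat\sigma$ is $(\epsilon/2,\delta/4)$-DP. Fix $\hat\sigma$ and a pair of neighbors. The function $f$ is $2/\Delta$-Lipschitz. By (T1) and (T4), except with probability $\delta/2$ over $G$,
$$\|F-F'\|_F\le4\sqrt2/(n\Delta),\qquad\||F|-|F'|\|_F\le8/(n\Delta).$$
For each such $G$, the two laws of $(\hat F,\hat N)$ are $(\epsilon/2,\delta/4)$-indistinguishable. Averaging over $G$ and composing with $\hat\sigma$ proves Theorem 3.

*Utility.* Put $\eta=3s\sqrt m\le1/10$. By (T3), (T4) and a Gaussian tail bound, the following hold together with probability at least $1-\beta$:

- $|\hat\sigma-\sigma_k|\le\Delta/4$;
- the singular values of $V_k^\top G$ lie in $[1/2,2]$;
- $\|\hat N-|F|\|\le\eta$;
- $\|\bar X\Gamma_1\|_F\le2\sqrt m$.

The first event gives $f(A)=V_kV_k^\top$. The next two give $\Lambda\succeq0.4I$, so $J=Q\Lambda^{-1}$ has norm at most $3$. Since $\hat NJ=Q$, we have $\||F|J-Q\|\le3\eta$. Thus the singular values of $FJ$ lie in $1\pm3\eta$.

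The columns of $FJ$ lie in the range of $V_k$. If $R$ is the orthogonal polar factor of $V_k^\top FJ$, then $\|FJ-V_kR\|\le3\eta$. As $\|\bar X\|_F\le1$,
$$\|\bar X(W-V_kR)\|_F\le3\eta+3s\|\bar X\Gamma_1\|_F\le5\eta .$$
Squaring proves Theorem 4. ∎

### B.5 PROOF OF THEOREM 5

Take $m=\lceil C(p+L)\rceil$, and form $G$ and $y_i$ as in Algorithm 1. On the set $\mathcal J=\{J\in\mathbb R^{m\times k}:\|J\|\le6\}$ define
$$\ell(J)=\min_{V^\top V=I_k}\sum_i\|x_i-VJ^\top y_i\|^2 .$$
Each summand lies in $[0,169]$, so $\ell$ has sensitivity $169$. Sample $J\in\mathcal J$ with density proportional to $\exp(-\epsilon\ell(J)/338)$, and output $GJ$. This is $\epsilon$-DP [McSherry and Talwar, 2007].

Let $t=m/(n\epsilon)\ge\gamma_\circ$. Then $D_\sigma(t)\le p$, so Lemma 2 applies. On its event, Lemma 1 with $\hat N=N$ and $\hat B=B+tI$ gives $J^*\in\mathcal J$ with $\mathcal E(J^*)\le27kt$.

The function $\ell$ is $52n$-Lipschitz on $\mathcal J$ in spectral norm. Hence $\ell\le\ell(J^*)+624$ on the set $(1-1/n)J^*+\mathcal J/n$, which has a fraction $n^{-mk}$ of the volume of $\mathcal J$. It follows that
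$$\Pr[\ell(J)>\ell(J^*)+624+u]\le n^{mk}e^{-\epsilon u/338}.$$
Take $u=CmkL/\epsilon$ and divide by $n$. ∎

### B.6 PROOFS OF COROLLARIES 1 AND 2

*Corollary 1.* Here $G$ is independent of the sample. Given $G$, the matrices $A$, $F$ and $B$ are averages of i.i.d. matrices of Frobenius norm at most $4$. The expected Frobenius deviation of each is at most $4/\sqrt n$. By the bounded differences inequality, all three deviations are at most $C\sqrt{L/n}$ with probability at least $1-\beta$.

The population error is the right side of (2), with $A,F,B$ replaced by their expectations. Since $\|J_k\|\le6$, it differs from $\mathcal E(J_k)$ by at most
$$\sqrt k\,\big(\|A-\mathbb EA\|_F+12\|F-\mathbb EF\|_F+36\|B-\mathbb EB\|_F\big).$$
Combine this with Theorem 2 and Remark 1. ∎

*Corollary 2.* Let $x_i$ be the image of the record $z_i$ in the Hilbert space. Take $m=\lceil C(n\epsilon L)^{2/3}\rceil$, $t=30\sqrt m/(n\epsilon)$ and
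$$y(z)=m^{-1/2}\big(f_{\omega_1}(z),\dots,f_{\omega_m}(z)\big).$$
Let $\bar Y$ have rows $y(z_i)/\sqrt n$, and let $K=(\mathcal K(z_i,z_j)/n)_{ij}$. Run Steps 4 and 5 with $|F|=(\bar Y^\top K\bar Y)^{1/2}$ and $B=\bar Y^\top\bar Y$, and output $z\mapsto J_k^\top y(z)$. Since $\|y(z)\|\le2$, privacy follows as in Section B.1.

Put $h=(f_\omega(z_i)/\sqrt n)_i$. The matrix $(K+tI)^{-1/2}(hh^\top+tI)(K+tI)^{-1/2}$ has mean $I$ and norm at most $1+4/t$. Our choice of $m$ gives $m\ge8(1+4/t)L$, so (T5) yields (3) with probability at least $1-\beta/2$. The noise is bounded as in Section B.3, and Lemma 1 gives error at most $27kt$. ∎

## C PROOFS OF THE LOWER BOUNDS

Each construction has $k$ secret clusters and a fixed, public background. Unused rows are zero. Good features of the *background* records would reveal the directions of the clusters, and privacy forbids this.

We write $M=X^\top X$. If $U$ is an orthonormal basis for the column space of the feature matrix, then
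$$n\cdot\mathrm{err}_0=\sum_{j\le k}\lambda_j(M)-\|X^\top U\|_F^2.\tag{5}$$
In each proof, a random dataset lies in the required class and has large error, with joint probability at least $3/4$. Averaging then gives one fixed dataset as claimed.

### C.1 PRIVATE SUBSPACES MISS THE CLUSTERS

Let $\Xi\in\{\pm1\}^{kr\times p}$ have rows $\xi_{h,i}$, for $h\le k$ and $i\le r$. Its law and a quantity $\iota(r)$ depend on the privacy notion.

- **$\epsilon$-CDP or $\epsilon$-DP.** Draw independent uniform $\theta_h\in\{\pm1\}^p$ and set $\xi_{h,i}=\theta_h$. Put $\iota(r)=r^2\epsilon^2$ for CDP and $\iota(r)=r\epsilon$ for pure DP.
- **$(\epsilon,\delta)$-DP with $\delta\le1/(rp)$.** Draw independent uniform $\theta_h\in[-1,1]^p$. Given these, draw all signs independently with $\mathbb E\xi_{h,i}=\theta_h$. Put $\iota(r)=r^2\epsilon^2$.

**Lemma 3** *Let $H$ be an orthogonal projector of rank at most $k$, computed privately from the rows of $\Xi$. Then $\mathbb E\|H\xi_{h,i}\|^2\le C(k+\iota(r))$ for all $h,i$.*

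*Proof.* Fix $h$ and drop it from the notation.

In the first case, let $H'$ be the output after cluster $h$ is resampled. Group privacy and convexity bound the KL divergence of $(\theta,H)$ from $(\theta,H')$ by $\iota(r)$. The projector $H'$ is independent of $\theta$. For an independent standard Gaussian vector $\zeta$,
$$\mathbb Ee^{\|H'\theta\|^2/4}=\mathbb Ee^{\zeta^\top H'\theta/\sqrt2}\le\mathbb Ee^{\|H'\zeta\|^2/4}\le2^{k/2}.$$
The Donsker–Varadhan inequality gives $\mathbb E\|H\theta\|^2\le4\iota(r)+2k$.

In the second case, let $Q=\mathbb E\|H\theta\|^2$ and $\psi(\theta)=\mathbb E[H\theta\mid\theta]$, which is a polynomial in $\theta$. Integration by parts gives
$$2\mathbb E[\theta_j\psi_j]=\mathbb E[(1-\theta_j^2)\partial_j\psi_j].$$
The derivative in $\theta_j$ of the cluster's log-likelihood is $\sum_i(\xi_{ij}-\theta_j)/(1-\theta_j^2)$. Summing over $j$, we obtain
$$2Q=\mathbb E\sum_j(1-\theta_j^2)H_{jj}+\sum_{i\le r}\mathbb E\langle H\theta,\xi_i-\theta\rangle.\tag{6}$$
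The first term is at most $k$.

Let $H^{(i)}$ be the output after $\xi_i$ alone is resampled given $\theta$. Put $z=\langle H\theta,\xi_i-\theta\rangle$ and $z'=\langle H^{(i)}\theta,\xi_i-\theta\rangle$. These variables are $(\epsilon,\delta)$-indistinguishable and bounded by $2p$ in absolute value. Also $\mathbb Ez'=0$ and $\mathbb Ez'^2\le Q$. Comparing their positive and negative parts gives
$$\mathbb Ez\le\sinh(\epsilon)\,\mathbb E|z'|+4p\delta\le2\epsilon\sqrt Q+4p\delta .$$
Thus (6) gives $2Q\le k+2r\epsilon\sqrt Q+4$, so $Q\le k+4+r^2\epsilon^2$. Comparison with $H^{(i)}$ also gives $\mathbb E\|H(\xi_i-\theta)\|^2\le e^\epsilon k+4p\delta$. The two bounds prove the lemma. ∎

**Lemma 4** *Let $Z=\Xi/\sqrt p$, and let $Z_0\in\mathbb R^{k\times p}$ contain its cluster averages. There are absolute constants $c_0,C_1$ such that, if $k+\iota(r)\le c_0p$ and $H$ is as in Lemma 3, then with probability at least $3/4$,*
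$$\|Z\|^2\le C_1r,\qquad Z_0Z_0^\top\succeq I/4,\qquad\|ZH\|_F^2\le kr/256 .$$

*Proof.* After reordering rows, $\Xi$ is a stack of $r$ matrices of size $k\times p$, each with i.i.d. uniform signs. By (T3), $\mathbb E\|Z\|^2\le Cr$.

The entries of $\sqrt pZ_0$ are i.i.d., centered, bounded by $1$, and of variance at least $1/3$. So (T3) gives the second claim with probability at least $11/12$ when $c_0$ is small.

Finally, Lemma 3 gives $\mathbb E\|ZH\|_F^2\le Cc_0kr$. For suitable $c_0$ and $C_1$, Markov's inequality shows that the first and third claims each fail with probability at most $1/12$. ∎

### C.2 PROOF OF THEOREM 6

Let $(D,\gamma)$ be $(d_*,\gamma_*)$ or $(d_\circ,\gamma_\circ)$, according to the privacy notion. Put $b_j=\min\{1,\mu_j/\gamma\}$ and $b_{[k]}=\sum_{h\le k}b_h$. Then
$$\sum_jb_j=D\le\min\{n,d\},\qquad\gamma D\le1,\qquad\iota(n\gamma)=D .$$
Choose a small constant $c_1$ and set $r=\lfloor c_1n\gamma\rfloor$. We have $n\gamma\ge\sqrt D$. Thus, if the constant in $D\ge Ck$ is large enough, $r\ge c_1n\gamma/2$ and $\iota(r)\le c_1D$.

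**The dataset.** Let $p=\min\{d-k,\lfloor n/4\rfloor\}$ and $S=\sum_{j\le p}b_{k+j}$. The sequence $b$ is nonincreasing with at most $n$ nonzero terms, so
$$S\ge(D-k)/8\ge D/16\ge k .$$
Put $\Omega=\mathrm{diag}(\sqrt{b_{k+j}/S})_{j\le p}$. All records lie in the first $p$ coordinates.

The secret block $Z$ contains $r$ copies of $\sqrt{b_h}\,\Omega\theta_h$ for each $h\le k$. These vectors have norm at most $1$. The public block $T$ consists of multiples of basis vectors, of norm at most $1$, chosen so that
$$T^\top T=\tfrac{rS}8\Omega^2=\mathrm{diag}(rb_{k+j}/8).$$
In total this takes at most $kr+p+rS/8\le n$ rows.

**Membership in the class.** Let $\Theta$ have rows $\theta_h$. By (T4), $\mathbb E\|\Theta\Omega\|\le3$, so $\|\Theta\Omega\|\le30$ with probability at least $0.9$. On this event $\|Z\|^2\le900r$, and for $h\le k$,
$$\lambda_h(M)\le900rb_h+rb_{k+1}/8\le n\mu_h ,$$
provided $c_1\le1/901$. Since $Z$ has rank at most $k$, we also have $\lambda_{k+j}(M)\le rb_{k+j}/8\le n\mu_{k+j}$. Hence $X\in\mathcal X(\mu)$.

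**The error.** Restrict the output $W$ to the first $p$ coordinates, and let $H$ project onto the range of $\Omega W$. Write the basis in (5) as $U=XW'$, where the columns of $W'$ lie in the range of $W$. Let $U_Z$ and $U_T$ be its blocks.

From $\|TW'\|=\|U_T\|\le1$ we get $\|\Omega W'\|^2\le8/(rS)$. Also $\Omega W'=H\Omega W'$. By Lemma 3 and Markov's inequality, with probability at least $0.9$,
$$\|U_Z\|_F^2\le\frac8S\sum_hb_h\|H\theta_h\|^2\le C\Big(\frac kD+c_1\Big)b_{[k]} .$$
Moreover, $\|T^\top U_T\|_F^2$ is at most the sum of the top $k$ eigenvalues of $T^\top T$, which is at most $rb_{[k]}/8$. When $c_1$ and $k/D$ are small, it follows that
$$\|X^\top U\|_F^2\le2\|Z\|^2\|U_Z\|_F^2+2\|T^\top U_T\|_F^2\le rb_{[k]}/2 .$$
On the other hand, $\sum_{j\le k}\lambda_j(M)\ge\|Z\|_F^2=rb_{[k]}$. By (5),
$$\mathrm{err}_0\ge\frac{rb_{[k]}}{2n}\ge\frac{c_1}4\sum_{j\le k}\min\{\mu_j,\gamma\}.\qquad∎$$

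### C.3 PROOF OF THEOREM 7

Take $r=\lfloor c_1\min\{n\mu_p,\sqrt p/\epsilon\}\rfloor$, with $p/\epsilon$ in place of $\sqrt p/\epsilon$ for pure privacy. Choose $c_1$ small, and then the constant in the theorem large. Using $p\mu_p\le1$, we obtain
$$r\ge1,\qquad k+\iota(r)\le c_0p,\qquad r(k+p)\le n,\qquad(C_1+1)r\le n\mu_p .$$
In particular, $\delta\le1/n$ implies $\delta\le1/(rp)$.

The secret block is $Z=\Xi/\sqrt p$. The public block $T$ contains $r$ copies of each of $e_1,\dots,e_p$. Thus $M=Z^\top Z+rI_p$ on these coordinates.

Let $\Phi_T$ be the feature matrix of the public records, and let $H$ project onto the range of $T^\top\Phi_T$. This projector is a post-processing of the output, so Lemma 4 applies. On its event, $M$ has rank $p$ and norm at most $n\mu_p$. Hence $X\in\mathcal X(\mu)$.

The range of $T^\top U_T$ lies in the range of $H$. Therefore
$$\begin{aligned}\|X^\top U\|_F^2&=\|Z^\top U_Z\|_F^2+\|T^\top U_T\|_F^2+2\langle HZ^\top U_Z,T^\top U_T\rangle\\&\le\sum_{j\le k}\max\{\lambda_j(Z^\top Z),r\}+2\sqrt{kr}\,\|ZH\|_F .\end{aligned}$$
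Here the first two terms are bounded by the sum of the top $k$ eigenvalues of the block diagonal matrix $\mathrm{diag}(ZZ^\top,TT^\top)$.

For $j\le k$ we have $\lambda_j(M)=\lambda_j(Z^\top Z)+r$. Also $Z^\top Z\succeq rZ_0^\top Z_0$, so $\lambda_k(Z^\top Z)\ge r/4$. By (5),
$$n\cdot\mathrm{err}_0\ge\sum_{j\le k}\min\{\lambda_j(Z^\top Z),r\}-kr/8\ge kr/8 .\qquad∎$$

### C.4 PROOF OF THEOREM 8

Set $g=\lceil n\Delta\rceil\le2n\Delta$, $p=\lfloor1/(10\Delta)\rfloor$ and $r=\lfloor c_1\sqrt p/\epsilon\rfloor$, with $c_1$ small. The condition $\Delta\ge(n\epsilon)^{-2/3}$ gives $r\le c_1g$. The condition $\Delta\le c/k$, with $c$ small in terms of $c_1$, gives $r\ge1$, $4k\le p$ and $k+\iota(r)\le c_0p$.

Work in $\mathbb R^k\oplus\mathbb R^p$. The secret records are $(e_h,\xi_{h,i}/\sqrt p)/\sqrt2$. The public records are $3g$ copies of each $(e_h,0)$ and $g$ copies of each $(0,e_j)$. There are at most $2gp\le n$ records, and $\delta\le1/(rp)$.

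Let $\Phi\in\mathbb R^{p\times k}$ have rows $\phi(0,e_j)$, and let $H$ project onto its column space. On the event of Lemma 4,
$$M=\mathrm{diag}(3gI_k,gI_p)+E,\qquad E\succeq0,\qquad\|E\|\le Cr\le g/2,\qquad E_{21}=rZ_0^\top/2 .$$
The $k$-th eigengap of $M$ is therefore at least $g\ge n\Delta$.

Let $P_1,P_2$ be the two blocks of the top $k$ eigenvectors, and let $\Lambda$ hold their eigenvalues. Then $\|\Lambda-3gI\|\le\|E\|$, and the eigenvector equation gives
$$2gP_2=E_{21}P_1+E_{22}P_2-P_2(\Lambda-3gI).$$
It follows that $\|P_2\|\le Cr/g$ and $\|2gP_2-E_{21}P_1\|\le Cr^2/g$. For small $c_1$, all singular values of $P_1$ are at least $1/2$.

By Lemma 4 and convexity,
$$\|(I-H)Z_0^\top\|_F^2\ge k/4-\|ZH\|_F^2/r\ge k/5 .$$
Hence, for small $c_1$,
$$2g\|(I-H)P_2\|_F\ge\tfrac r4\sqrt{k/5}-C\sqrt k\,r^2/g\ge r\sqrt k/10 .$$
For every orthogonal $R$, the records $(0,e_j)$ alone contribute
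$$g\|\Phi-P_2R\|_F^2\ge g\|(I-H)P_2\|_F^2\ge kr^2/(400g)$$
to the total squared error. Divide by $n$, and use $r^2\ge c/(\Delta\epsilon^2)$ and $g\le2n\Delta$. ∎

### C.5 PROOF OF COROLLARY 3

Part (a) follows from Theorem 2 with $\beta=1/4$, the monotonicity of $d_*$, and Theorem 6.

For part (b), the upper bounds follow from Theorems 1, 2 and 5, inequality (1), and the conversion from CDP in Section 3.4. The zero map gives the bound $1$.

For the lower bounds, apply Theorem 7 to the envelope with $\mu_j=1/p$ for $j\le p$ and $\mu_j=0$ afterwards, where
$$p=\min\big\{d,\ \lceil\max\{Ck,(n\epsilon)^{2/3}\}\rceil\big\}.$$
For pure privacy, use the exponent $1/2$ in place of $2/3$. The assumption $1\le k\le c\min\{n,d\}$ ensures that $Ck\le p\le n/C$. Substituting $p$ into Theorem 7 gives the stated rates. ∎
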